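# The Closure of the Set of Rough Signature Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature kernel of two piecewise log-linear paths of degree $n$ solves the log-PDE, a linear hyperbolic system whose coefficients are built from Lie polynomials. In low degree its solutions are very rigid. We ask how much of this rigidity survives as $n$ grows, and show that only positivity and invariance under time reversal do. On a compact set of signatures, every continuous, normalised, reversal-invariant positive semidefinite kernel is a uniform limit of log-PDE kernels, obtained by mapping path increments linearly into the free Lie algebra on two letters. For kernels depending on finitely many signature levels the error is at most $n^{-1/2+o(1)}$, and the exponent $1/2$ cannot be improved in any dimension. As consequences, we determine all homogenisation limits of the periodic Goursat problem, and we characterise exactly the Gram matrices of prescribed concatenations of paths.

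## 1. Introduction

A kernel method is largely determined by its kernel, which in practice is selected from a parametrised family. Two approximation questions then arise. The first is which functions a fixed kernel can represent. The second is which kernels the family can reach. For stationary kernels on Euclidean space, the second question motivates spectral mixture kernels [20].

This article studies the second question for the *signature kernel* $\kappa(x,y)=\langle S(x),S(y)\rangle$ of paths in a Euclidean space $V$ [13, 18], for which the first is well understood [9]. For paths of bounded variation, the kernel solves the Goursat problem [18]
$$\frac{\partial^2 f}{\partial u\partial v}=\langle\dot x_u,\dot y_v\rangle f,\qquad f(0,\cdot)=f(\cdot,0)=1. \tag{1.1}$$
Lemercier, Lyons and Salvi [14] replace the increments by Lie polynomials $\ell,\ell'$ of degree $n$. They show that $f_{\ell,\ell'}(u,v)=\langle e^{u\ell},e^{v\ell'}\rangle$ is the first component of the solution of the *log-PDE*
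$$\begin{aligned}
\partial_u\partial_vf&=\langle\ell,\ell'\rangle f+\langle\varphi,R^*_\ell\ell'\rangle+\langle\psi,R^*_{\ell'}\ell\rangle,\\
\partial_u\varphi&=f\ell+\varphi\ell+L^*_\psi\ell-\langle\psi,\ell\rangle,\\
\partial_v\psi&=f\ell'+\psi\ell'+L^*_\varphi\ell'-\langle\varphi,\ell'\rangle.
\end{aligned} \tag{1.2}$$
Here $\varphi,\psi$ are truncated tensors, and $L^*,R^*$ are the adjoints of left and right multiplication. They suggest viewing (1.2) as a homogenisation limit of (1.1). The system has since been extended to expected signatures of Lévy rough paths [10] and recovered from a theory of two-parameter rough differential equations [6].

These works start from the paths and compute the kernel. We ask the converse question, which to our knowledge has not been considered: *which kernels can the log-PDE produce?* One might expect few. The same two tensors determine every coefficient of (1.2), and they must satisfy all the shuffle relations. For $n\le2$ this forces $f_{\ell,\ell'}$ to be a function of $uv$ (Proposition 3.1). In every degree, $\langle\ell^j,\ell'^k\rangle=0$ when $j+k$ is odd. Orthogonality relations of this parity type were used by Boedihardjo, Geng and Souris [3, Sec. 5], and they express the invariance of $\kappa$ under reversal of both paths.

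We prove that no further constraint holds uniformly in the degree.

- Every continuous function on $[0,1]^2$ with the boundary values in (1.1) is a uniform limit of solutions of (1.2) with $V=\mathbb R^2$ (Theorem 4.1). Hence each such function is a homogenisation limit of periodic Goursat problems (Corollary 4.3).
- Every continuous, normalised, reversal-invariant positive semidefinite kernel on a compact set of signatures is a uniform limit of log-PDE kernels (Theorem 5.2).
- For kernels depending on finitely many signature levels, the worst-case error in degree $n$ is $n^{-1/2+o(1)}$ (Theorem 5.3).
- Every positive definite, reversal-invariant matrix indexed by finitely many concatenation patterns is *exactly* the centred Gram matrix of these concatenations, for suitable planar piecewise linear paths (Theorem 5.4).

The second statement has analogues in other fields. Camar-Eddine and Seppecher showed that homogenisation in elasticity preserves only the evident constraints [5], and Read showed that two isometries with orthogonal ranges can generate a weakly dense algebra of operators [16]. Our proofs use neither result.

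### 1.1. Outline

Section 2 fixes notation. Section 3 describes the behaviour of products of Lie polynomials in low and high degree. Section 4 states the main result for a single log-linear path, and Section 5 treats arbitrary paths. Section 6 gives two examples and Section 7 concludes. Proofs are in the appendices.

## 2. Main definitions

Let $V$ be a finite-dimensional Euclidean space with an orthonormal basis of *letters*. We write $T(V)$ and $T((V))$ for tensor polynomials and tensor series, and $\mathcal L^n(V)$ for Lie polynomials of degree at most $n$. Words form an orthonormal family. If $A$ has homogeneous components $a^k$, we set
$$\|A\|=\Big(\sum_k\|a^k\|^2\Big)^{1/2},\qquad \|A\|_1=\sum_k\|a^k\|.$$
Young's inequality gives
$$\|AB\|_1\le\|A\|_1\|B\|_1,\qquad \|AB\|\le\|A\|_1\|B\|. \tag{2.1}$$

The *antipode* $\alpha$ sends a word $w$ to $(-1)^{|w|}\bar w$, where $\bar w$ is the reversed word. It is an isometry and reverses products. It satisfies $\alpha\ell=-\ell$ for Lie polynomials and $\alpha g=g^{-1}$ for group-like series. Distinct group-like series are distinct characters of the shuffle algebra, so they are linearly independent. We refer to [17] for these facts.

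Our constructions use many letters, but the result can always be moved to the plane.

**Lemma 2.1.** *There is an algebra morphism $T(V)\to T(\mathbb R^2)$ that preserves inner products and maps $\mathcal L^n(V)$ into $\mathcal L^{rn}(\mathbb R^2)$ for all $n$, where $r\le C\log(2\dim V)$.*

### 2.1. Log-PDE kernels

Let $U=\mathbb R^m$, with basis $e_1,\dots,e_m$, be the space in which the data live. We write $g=\sum_wg^we_w$ for $g\in T((U))$.

**Definition 2.2 (Admissible set).** A set $\mathcal X$ of group-like elements of $T((U))$ is *admissible* if it is compact in the product topology and
$$\sum_w\lambda^{|w|}\sup_{g\in\mathcal X}|g^w|<\infty\quad\text{for all }\lambda>0. \tag{2.2}$$
It is *symmetric* if it contains $1$ and is closed under inversion.

By factorial decay [15, Thm. 2.2.1], the signatures of geometric $p$-rough paths with uniformly bounded $p$-variation have admissible closure.

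**Definition 2.3 (Log-PDE kernel).** For $\boldsymbol\ell=(\ell_1,\dots,\ell_m)\in\mathcal L^n(V)^m$ and $w=i_1\cdots i_k$, let $\ell_w=\ell_{i_1}\cdots\ell_{i_k}$. On an admissible set, define
$$\Phi_{\boldsymbol\ell}(g)=\sum_wg^w\ell_w,\qquad \kappa_{\boldsymbol\ell,\boldsymbol\ell'}(g,h)=\langle\Phi_{\boldsymbol\ell}(g),\Phi_{\boldsymbol\ell'}(h)\rangle,\qquad \kappa_{\boldsymbol\ell}=\kappa_{\boldsymbol\ell,\boldsymbol\ell}.$$

The series converges uniformly in $\|\cdot\|_1$. Substitutions of this kind are the rough path translations of [4, 1]. If $x$ is piecewise linear with increments $\Delta_r$, then
$$\Phi_{\boldsymbol\ell}(S(x))=\prod_r\exp\Big(\sum_i\Delta_r^i\ell_i\Big).$$
Thus $\kappa_{\boldsymbol\ell}$ is what the step-$n$ log-PDE computes after a linear map $U\to\mathcal L^n(V)$ has been applied to the increments. For $n=1$ this is the usual linear preprocessing of the data.

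We call a function $K$ on $\mathcal X\times\mathcal X$ *normalised* if $K(1,\cdot)=K(\cdot,1)=1$, and *reversible* if $K(g^{-1},h^{-1})=K(g,h)$. Every $\kappa_{\boldsymbol\ell,\boldsymbol\ell'}$ is continuous and normalised. It is reversible because $\Phi_{\boldsymbol\ell}$ commutes with $\alpha$.

## 3. Products of Lie polynomials

The Taylor coefficients of a log-PDE kernel are inner products of products of Lie polynomials. The results of this section are proved in Appendix A.

### 3.1. Low degree

**Proposition 3.1.** *If $\ell,\ell'\in\mathcal L^2(V)$, then $\langle\ell^j,\ell'^k\rangle=0$ for $j\ne k$. In particular $f_{\ell,\ell'}(u,v)$ depends only on $uv$.*

Each fixed degree also carries an inequality. By (2.1) and Cauchy–Schwarz,
$$\|PQ\|\le\sqrt n\,\|P\|\|Q\|\qquad\text{for }P,Q\in\mathcal L^n(V). \tag{3.1}$$

### 3.2. High degree

Our constructions rest on pairs of Lie polynomials that are small unless they are multiplied by each other.

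**Definition 3.2 (Connector).** Let $0<\delta\le1$. A *$\delta$-connector* is a pair $(P,Q)$ of Lie polynomials such that
$$\|PQ\|=1,\qquad \|P\|,\ \|Q\|,\ \|P^2\|,\ \|Q^2\|\le\delta.$$

Applying $\alpha$ shows that $\|QP\|=1$ as well. We also need elements with the opposite behaviour.

**Lemma 3.3.** *Let $0<\delta\le1$.*

*(i) There is a $\delta$-connector over $\mathbb R^2$.*

*(ii) For every Euclidean space $H$ there is a linear isometry $Z:H\to\mathcal L^n(\mathbb R\oplus H)$, with $n\le C\log(2/\delta)$, such that $\|Z(\xi)Z(\xi')\|\le\delta\|\xi\|\|\xi'\|$.*

By (3.1), a $\delta$-connector has degree at least $\delta^{-4}$. A multiscale construction attains this exponent.

**Lemma 3.4.** *For all $\eta>0$ and $0<\delta\le1$, there is a $\delta$-connector over $\mathbb R^2$ of degree at most $C_\eta\delta^{-4-\eta}$.*

## 4. Main result

We first state the result for a single cell of the log-PDE method, where the coefficients are constant. The proofs are in Appendix B.

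**Theorem 4.1.** *Let $f:[0,1]^2\to\mathbb R$.*

*(i) The function $f$ is a uniform limit of functions $f_{\ell,\ell'}$, with $\ell,\ell'$ Lie polynomials over $\mathbb R^2$, if and only if it is continuous and $f(0,\cdot)=f(\cdot,0)=1$.*

*(ii) One can take $\ell=\ell'$ if and only if $f$ is, in addition, a symmetric positive semidefinite kernel.*

For example, the whole kernel surface of two Brownian sample paths can be approximated by one constant-coefficient system (1.2).

To pass to the Goursat problem, we approximate log-linear paths by oscillatory ones. This is classical [19, 11], but we need convergence in $\|\cdot\|_1$ and continuity in $\ell$, so we include a proof.

**Lemma 4.2.** *There is a map $\gamma$ from $\mathcal L^n(V)$ to piecewise linear paths in $V$ with the following properties. The signature $S(\gamma(\ell))$ is $\|\cdot\|_1$-continuous in $\ell$, and the length of $\gamma(\ell)$ tends to $0$ as $\ell\to0$. Moreover, uniformly for $\ell$ in bounded sets,*
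$$\max_{0\le i\le j}\big\|S(\gamma(\ell/j))^i-e^{i\ell/j}\big\|_1\to0\qquad(j\to\infty).$$

**Corollary 4.3 (Homogenisation).** *Consider sequences of piecewise linear paths $x^j,y^j:[0,1]\to\mathbb R^2$ with $1/j$-periodic derivatives. The uniform limits of the corresponding solutions of (1.1) are exactly the functions in Theorem 4.1(i). If $x^j=y^j$ is required, they are exactly the functions in Theorem 4.1(ii).*

*Remark.* Every log-PDE solution $f_{\ell,\ell'}$ is therefore a homogenisation limit, as suggested in [14]. Conversely, these solutions are dense among such limits. They do not exhaust them, since each $f_{\ell,\ell'}$ is entire. No uniform bound on the roughness of $x^j,y^j$ is imposed here.

## 5. The general case

### 5.1. Prescribing the inner products of monomials

Fix $N\ge3$. Let $H=\bigoplus_{k=1}^NU^{\otimes k}$, and let $\pi:T((U))\to H$ be the projection. Let $\mathcal G_R$ be the set of symmetric positive semidefinite operators on $H$ that commute with $\alpha$ and have norm at most $R$. Each $G\in\mathcal G_R$ defines a *kernel of finite level*
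$$K_G(g,h)=1+\langle G\pi g,\pi h\rangle.$$
The truncated signature kernel of [13] is the case $G=\mathrm{Id}$.

**Proposition 5.1.** *There is $C=C(m,N,R)$ with the following property. Given a $\delta$-connector over $\mathbb R^2$ of degree $n_0$, there are $n\le Cn_0$ and a continuous map $G\mapsto\boldsymbol\ell$ from $\mathcal G_R$ to $\mathcal L^n(\mathbb R^2)^m$ such that*
$$\big|\langle\ell_w,\ell_{w'}\rangle-\langle G\pi e_w,\pi e_{w'}\rangle\big|\le\delta^2C^{|w|+|w'|} \tag{5.1}$$
*for all nonempty words $w,w'$. Consequently, for every admissible $\mathcal X$,*
$$\sup_{\mathcal X\times\mathcal X}|\kappa_{\boldsymbol\ell}-K_G|\le C(m,N,R,\mathcal X)\,\delta^2. \tag{5.2}$$

### 5.2. The closure of the log-PDE kernels

**Theorem 5.2.** *Let $\mathcal X$ be admissible and symmetric, and let $K:\mathcal X\times\mathcal X\to\mathbb R$.*

*(i) The function $K$ is a uniform limit of functions $\kappa_{\boldsymbol\ell,\boldsymbol\ell'}$ over $\mathbb R^2$ if and only if it is continuous, normalised and reversible.*

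*(ii) It is a uniform limit of kernels $\kappa_{\boldsymbol\ell}$ over $\mathbb R^2$ if and only if it is, in addition, symmetric and positive semidefinite.*

*Remark.* The theorem covers the weighted signature kernels of [7] with weight $1$ at level zero, whenever their series converge uniformly on $\mathcal X\times\mathcal X$.

*Remark.* Suppose instead that $\mathcal X$ is admissible and disjoint from $\mathcal X^{-1}$, as for time-augmented paths on a fixed interval. Then *every* continuous positive semidefinite kernel on $\mathcal X$ is a uniform limit of kernels $\kappa_{\boldsymbol\ell}-1$. Indeed, copy the kernel to $\mathcal X^{-1}\times\mathcal X^{-1}$, extend it by zero to the other pairs in $\mathcal X\cup\{1\}\cup\mathcal X^{-1}$, and add $1$.

The next theorem identifies the exponent in the error. Its second part is proved in Appendix C.

**Theorem 5.3.** *Let $\mathcal X$ be admissible.*

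*(i) For every kernel $K_G$ of finite level and every $\eta>0$, there is $C$ such that, for all $n\ge1$,*
$$\inf_{\boldsymbol\ell\in\mathcal L^n(\mathbb R^2)^m}\ \sup_{\mathcal X\times\mathcal X}|\kappa_{\boldsymbol\ell}-K_G|\le Cn^{-1/2+\eta}.$$

*(ii) Suppose that $m\ge2$ and that $\mathcal X$ contains the signatures of all paths of length at most $2$. Let $K(g,h)=1+(g^{12}-g^{21})(h^{12}-h^{21})$ be the area kernel, which has finite level. There is an absolute constant $c>0$ such that, for all $n\ge2$, all $V$ and all $\boldsymbol\ell\in\mathcal L^n(V)^m$,*
$$\sup_{\mathcal X\times\mathcal X}|\kappa_{\boldsymbol\ell}-K|\ge\frac{c}{\sqrt n\,\log n}.$$

### 5.3. Gram matrices of concatenations

On finite sets the approximation can be made exact, even with classical paths. Given paths $x=(x_1,\dots,x_m)$ and an element $w$ of the free group on $m$ generators, let $w(x)$ be the corresponding concatenation. An inverse letter stands for the reversed path.

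**Theorem 5.4.** *Let $\mathcal F$ be a finite set of nontrivial elements of the free group, closed under inversion. For a real symmetric matrix $\Gamma$ indexed by $\mathcal F$, the following are equivalent.*

*(a) The matrix $\Gamma$ is positive definite, and $\Gamma_{w^{-1},w'^{-1}}=\Gamma_{w,w'}$ for all $w,w'\in\mathcal F$.*

*(b) There are piecewise linear paths $x_1,\dots,x_m$ in $\mathbb R^2$ such that the signatures $S(w(x))$, $w\in\mathcal F$, differ from each other and from $1$, and*
$$\kappa(w(x),w'(x))=1+\Gamma_{w,w'}\qquad\text{for all }w,w'\in\mathcal F.$$

In particular, apart from positivity and reversal, Chen's identity implies no identity or inequality between the kernels of finitely many concatenations and the kernels of their pieces.

## 6. Illustration

Take two $\delta$-connectors $(P_1,Q_1)$ and $(P_2,Q_2)$, and the map $Z$ of Lemma 3.3, on three disjoint sets of letters. With $\|\xi_0\|=1$ and $\|\xi\|^2=1/2$, put
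$$\omega_1=[Z(\xi_0),P_1],\qquad \omega_2=[Q_1,P_2],\qquad \omega_3=[Q_2,Z(\xi)],$$
$$\ell=\omega_1+\omega_2+6\omega_3+[[\omega_1,\omega_2],\omega_3].$$
Each $\omega_i$ has norm $O(\delta)$, as does every fixed product of them other than $\omega_1\omega_2\omega_3$ and $\omega_3\omega_2\omega_1$. Hence $\ell^2=O(\delta)$ and $\ell^3=6\ell+O(\delta)$. This is the construction (B.1) below with $m=1$ and $N=3$, and it gives
$$f_{\ell,\ell}(u,v)=1+(u+u^3)(v+v^3)+O(\delta^2).$$
By Proposition 3.1, this limit cannot be reached in degree two.

For a second example, apply Theorem 5.4 with $m=1$, $\mathcal F=\{\pm1,\pm2\}\subset\mathbb Z$ and a diagonal matrix.

**Corollary 6.1.** *For all $\varepsilon,A>0$ there is a planar piecewise linear path $x$ with $\|S(x)-1\|=\varepsilon$ and $\|S(x*x)-1\|=A$.*

Concatenation is therefore discontinuous for the metric induced by the signature kernel, even at the constant path. For the product topology it is continuous [8]. By (2.1), such a path must be long when $A/\varepsilon$ is large.

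## 7. Conclusion and future directions

We have determined the closure of the log-PDE kernels, the exponent with which kernels of finite level are approached, and the Gram matrices of concatenations. Our constants grow very quickly with $N$ and $1/\eta$, so the constructions are not a practical scheme. It would be useful to know which kernels can be reached in moderate degree by optimising $\boldsymbol\ell$. We also leave open the factor $n^{o(1)}$ between the two bounds in Theorem 5.3, and the description of the solutions of (1.2) in a fixed degree $n\ge3$.

## Appendix A. Proofs of the product estimates

### A.1. Preliminaries

*Proof of Lemma 2.1.* By Witt's formula, the homogeneous Lie polynomials of degree $r$ over $\mathbb R^2$ form a space of dimension asymptotic to $2^r/r$. Choose $r\le C\log(2\dim V)$ so that $V$ embeds isometrically in this space. The induced algebra morphism maps $V^{\otimes k}$ isometrically into $(\mathbb R^2)^{\otimes rk}$ and preserves brackets. ∎

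*Proof of Proposition 3.1.* Write $\ell=x+A$ and $\ell'=y+B$, where $x,y$ are vectors and $A,B$ are antisymmetric matrices. A term of $\langle\ell^j,\ell'^k\rangle$ corresponds to two tilings of one row of cells by tiles of length one or two, with $j$ and $k$ tiles respectively. The term factorises at the common cut points.

An irreducible factor either consists of two equal tiles, or is staggered and contains exactly two tiles of length one, at its two ends. If these two tiles belong to the same tiling, the factor is $x^\top(BA)^rBx$ or $y^\top(AB)^rAy$ for some $r\ge0$. It vanishes because the matrix is antisymmetric. In every other irreducible factor, the two tilings have equally many tiles. ∎

Suppose now that the letters are partitioned into *colours*. Consider a product of polynomials, each of which has no constant term and uses letters of a single colour. A *run* is a maximal subproduct of consecutive factors of the same colour. The *pattern* is the sequence of colours of the runs.

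**Lemma A.1.** *Products with different patterns are orthogonal. For equal patterns, the inner product is the product of the inner products of corresponding runs. In particular, the norm of a product is the product of the norms of its runs.*

*Proof.* Every word factors uniquely into maximal subwords of one colour. Its coefficient in the product is zero unless their colours follow the pattern. In that case, it is the product of the coefficients of these subwords in the runs. ∎

### A.2. Proof of Lemma 3.3

Let $a$ be a unit vector orthogonal to $H$. For $r\ge1$ and $\xi\in H$, put $Z_\pm(\xi)=(2\pm\operatorname{ad}_a)^r\xi$, a Lie polynomial of degree at most $r+1$.

Identify $a^i\xi a^j$ with $z_0^iz_1^j$, and $a^i\xi a^j\xi'a^k$ with $z_0^iz_1^jz_2^k$. Then $Z_\pm(\xi)$ corresponds to $(2\pm(z_0-z_1))^r$. Using normalised measure on the unit circle, set
$$\mu(z)=\int|2+z+z'|^{2r}dz',\qquad I=\int\mu,\qquad \rho=\mu/I.$$
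For unit vectors $\xi,\xi'$, Parseval's identity gives $\|Z_\pm(\xi)\|^2=I$ and, after integrating out $z_0$ and $z_2$,
$$\|Z_\pm(\xi)Z_\pm(\xi')\|^2=I^2\!\int\rho(z)\rho(-z)\,dz,\qquad \|Z_+(\xi)Z_-(\xi')\|^2=I^2\!\int\rho^2. \tag{A.1}$$

The polynomial $(2+z+z')^r$ has at most $(r+1)^2$ coefficients, and their sum is $4^r$. Hence $I\ge16^r/(r+1)^2$, and
$$\rho(z)\le(r+1)^2\Big(\frac{1+|2+z|}{4}\Big)^{2r}.$$
The probability density $\rho$ therefore tends to zero uniformly outside any neighbourhood of $1$. By Cauchy–Schwarz, $\int\rho^2\to\infty$. Since $|2+z|\le\sqrt5$ when $\operatorname{Re}z\le0$, we also have
$$\int\rho(z)\rho(-z)\,dz\le2(r+1)^2\Big(\frac{1+\sqrt5}{4}\Big)^{2r},$$
which decays exponentially.

Part (ii) follows with $Z=Z_+/\sqrt I$. For (i), take $H=\mathbb R\xi$, divide $Z_+(\xi)$ and $Z_-(\xi)$ by $\|Z_+(\xi)Z_-(\xi)\|^{1/2}$, and let $r$ be large. ∎

### A.3. Proof of Lemma 3.4

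We call Lie polynomials $(X,Y,W)$ a *triple of gain* $\Lambda=\langle XY,W\rangle$ if
$$\|W\|=1,\qquad \|X\|,\|Y\|,\|X^2\|,\|Y^2\|\le1,\qquad \|W^2\|,\|XW\|,\|YW\|\le5,\qquad \langle XY,W^2\rangle=0.$$
Applying $\alpha$ gives
$$\|WX\|,\|WY\|\le5,\qquad \langle YX,W\rangle=-\Lambda,\qquad \langle YX,W^2\rangle=\langle X^2,W\rangle=\langle Y^2,W\rangle=0.$$

The next lemma imitates the fact that the square of the unit vector $B^{-1/2}\sum_{k\le B}z^k$ has $\ell^2$-norm of order $\sqrt B$.

**Lemma A.2.** *For each integer $B\ge6$ there is $C_B$ with the following property. From a triple of gain $\Lambda\ge1/2$ and degree at most $n$ on $d$ letters, one can construct a triple of gain at least $\Lambda\sqrt B/90$ and degree at most $Bn+C_B$ on at most $d+C_B$ letters.*

*Proof.* Give all existing letters one colour. Add two letters $a,b$, and $B^2$ copies $(P_s,Q_s)$ of an $\varepsilon$-connector from Lemma 3.3. Each of $a$, $b$ and the copies gets its own colour. The number $\varepsilon$ will depend only on $B$.

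A *list* is a sequence $\mathbf s=(s_1,\dots,s_k)$ of distinct labels in $\{1,\dots,B^2\}$, with $1\le k=|\mathbf s|\le B$. For $(A,A')\in\{(a,X),(Y,b),(a,b)\}$, define
$$\beta_0=[A,P_{s_1}],\qquad \beta_i=[[Q_{s_i},W],P_{s_{i+1}}]\quad(0<i<k),\qquad \beta_k=[Q_{s_k},A'],$$
$$\Theta(A,A')=\sum_{\mathbf s}B^{-|\mathbf s|}\,[\dots[[\beta_0,\beta_1],\beta_2],\dots,\beta_k].$$
Set $X'=\Theta(a,X)$, $Y'=\Theta(Y,b)$ and $W'=\Theta(a,b)$. Each summand contains at most $B$ factors from $\{X,Y,W\}$, so the degree and the number of letters are as claimed.

*Step 1: the regular parts.* Expand all brackets. Each resulting monomial is a concatenation of $k+1$ blocks, one from each $\beta_i$. Call it *regular* if $P_s$ is adjacent to $Q_s$ for every $s$ in the list.

Regularity forces blocks $i-1$ and $i$ to be adjacent for every $i$. The blocks are then in increasing or decreasing order, and the order inside each block is determined. Put
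$$T_{\mathbf s}=P_{s_1}Q_{s_1}WP_{s_2}Q_{s_2}W\cdots WP_{s_k}Q_{s_k},\qquad \Sigma=\sum_{\mathbf s}B^{-|\mathbf s|}T_{\mathbf s}.$$
The two regular monomials, with their signs, are $AT_{\mathbf s}A'$ and $-\alpha(AT_{\mathbf s}A')$. The regular parts of $X',Y',W'$ are therefore
$$X_0=a\Sigma X-X\alpha(\Sigma)a,\qquad Y_0=Y\Sigma b-b\,\alpha(\Sigma)Y,\qquad W_0=a\Sigma b-b\,\alpha(\Sigma)a.$$

*Step 2: the other monomials are negligible.* Every block has at least two factors, and these have distinct colours. Hence every run in a product of blocks has at most two factors. An irregular monomial has two runs $P_s$ and $Q_s$, each of norm at most $\varepsilon$. At least one of them remains a run after multiplication on one side by another monomial.

Consider the eight polynomials
$$X',\quad Y',\quad W',\quad X'^2,\quad Y'^2,\quad W'^2,\quad X'W',\quad Y'W'.$$
In none of them do $X$ and $Y$ occur together, so every run has norm at most $5$. The numbers of monomials and of runs are bounded in terms of $B$. By Lemma A.1, replacing $X',Y',W'$ by $X_0,Y_0,W_0$ changes each of the eight polynomials by $O_B(\varepsilon)$ in norm.

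In $\langle X'Y',W'\rangle$, a monomial of $X'Y'$ may also contain one run $XY$ or $YX$. This run is paired with $W$ or $W^2$, which gives a factor $\pm\Lambda$ or $0$. Since $\Lambda\ge1/2$,
$$\langle X'Y',W'\rangle=\langle X_0Y_0,W_0\rangle+O_B(\varepsilon\Lambda).$$

*Step 3: estimates for the regular parts.* The $T_{\mathbf s}$ are orthonormal. There are $\nu_kB^{2k}$ lists of length $k$, where $1\ge\nu_k\ge1-k^2/(2B^2)\ge1/2$. Thus $B/2\le\|\Sigma\|^2\le B$, and
$$\|X_0\|,\|Y_0\|\le2\sqrt B,\qquad B\le\|W_0\|^2\le2B.$$

Each of $X_0^2,Y_0^2,W_0^2,X_0W_0,Y_0W_0$ is a sum of four terms. Each term is a sum over pairs of lists $(\mathbf s,\mathbf t)$, and its summands have norm at most $B^{-|\mathbf s|-|\mathbf t|}$.

These summands are orthogonal. Indeed, the pattern determines $(\mathbf s,\mathbf t)$, except in $a\Sigma X^2\alpha(\Sigma)a$ and $b\,\alpha(\Sigma)Y^2\Sigma b$. There, two different summands with the same pattern have the run $X^2$ (respectively $Y^2$) in different positions, and this run is orthogonal to $W$. Each term thus has norm at most $\|\Sigma\|^2\le B$, and each of the five products has norm at most $4B$.

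Finally, comparing first and last colours and then applying Lemma A.1,
$$\langle X_0Y_0,W_0\rangle=\langle a\Sigma XY\Sigma b,\,a\Sigma b\rangle=\Lambda\sum_{k=2}^B(k-1)\nu_k\ge\frac{\Lambda B(B-1)}4.$$
The factor $k-1$ counts the ways to cut a list of length $k$ into two lists.

*Step 4: normalisation.* Since $B\ge6$, we can choose $\varepsilon=\varepsilon(B)$ so that the five products formed from $X',Y',W'$ have norm at most $4.5B$, and
$$\|X'\|,\|Y'\|\le3\sqrt B,\qquad 0.9B\le\|W'\|^2\le4B,\qquad \langle X'Y',W'\rangle\ge\Lambda B^2/5.$$
Also $\langle X'Y',W'^2\rangle=0$, because the letter $a$ occurs once in each word on the left and twice in each word on the right. Hence
$$\big(X'/(3\sqrt B),\ Y'/(3\sqrt B),\ W'/\|W'\|\big)$$
is a triple of gain at least $\Lambda\sqrt B/90$. ∎

*Proof of Lemma 3.4.* Fix $B>90^2$. Start from the triple $(a,b,[a,b]/\sqrt2)$, whose gain is $1/\sqrt2$, and apply Lemma A.2 $h\ge1$ times. This gives a triple of gain at least $\frac12(\sqrt B/90)^h$ and degree $O_B(B^h)$ on $O_B(h)$ letters.

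Choose the least $h$ for which this lower bound is at least $\delta^{-2}$. Then $\|XY\|\ge\delta^{-2}$, so $(X,Y)/\|XY\|^{1/2}$ is a $\delta$-connector. Lemma 2.1 moves it to $\mathbb R^2$, where its degree is
$$O_B(hB^h)=O_B\big(\delta^{-q}\log(2/\delta)\big),\qquad q=\frac{2\log B}{\log(\sqrt B/90)}.$$
Since $q\to4$ as $B\to\infty$, the lemma follows. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 5.1

We implement in the free Lie algebra the automaton whose states are prefixes, a standard representation of noncommutative polynomials [2].

Let $M\ge3$ be the number of words of length less than $N$ in $\{1,\dots,m\}$. Number these words by $\nu(u)\in\{0,\dots,M-1\}$ in order of nondecreasing length, so that the empty word has number $0$.

We use $M$ colours. For $0<j<M$, colour $j$ carries a copy $(P_j,Q_j)$ of the connector. Colour $0$ carries the space $\mathbb R\oplus H$ and the map $Z$ of Lemma 3.3(ii). Fix a unit vector $\xi_0\in H$ and set $Q_0=Z(\xi_0)$. For $0\le i<j<M$, let
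$$\Omega_{i,j}=\big[\dots\big[[Q_i,P_{i+1}],[Q_{i+1},P_{i+2}]\big],\dots,[Q_{j-1},P_j]\big].$$
Define $\Omega_{i,M}(\xi)$ by the same formula with $P_M=Z(\xi)$, which has colour $0$. Put $\xi_w=(G/2)^{1/2}\pi e_w$ and
$$\ell_i=\sum_{|u|<N-1}\Omega_{\nu(u),\nu(ui)}+\sum_{|u|<N}\Omega_{\nu(u),M}(\xi_{ui}). \tag{B.1}$$

These Lie polynomials depend continuously on $G$. Their degree is at most $Cn_0$, since $\log(2/\delta)\le\delta^{-4}\le n_0$. The number of letters depends only on $m$ and $N$. By Lemma 2.1, it suffices to prove (5.1) for (B.1).

*Step 1: expansion.* Expanding the brackets writes $\ell_w$ as a signed sum of at most $C^{|w|}$ monomials. Each monomial is a product of *forward steps* $Q_{j-1}P_j$ and *backward steps* $P_jQ_{j-1}$, where we call $j\in\{1,\dots,M\}$ the index of the step. The two factors of a step have different colours, so every run has one or two factors.

Call a run *good* if it is a single factor of colour $0$, or if it is $P_jQ_j$ or $Q_jP_j$ with $0<j<M$. Call all other runs *bad*. A monomial contains at most $|w|$ factors $P_M$, each of norm at most $\sqrt{R/2}$. By Lemma A.1, a monomial with $r$ bad runs has norm at most $\delta^rC^{|w|}$.

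*Step 2: monomials without bad runs.* In such a monomial the first factor is a run by itself, so it has colour $0$. The first step is thus forward of index $1$ or backward of index $M$.

A forward step of index $j<M$ ends in $P_j$. It must be followed by $Q_j$, hence by the forward step of index $j+1$. No step can follow the forward step of index $M$. Its first factor would either form a double run of colour $0$ or be a single run of another colour, and both are bad. The backward case is symmetric.

The monomial is therefore a *forward circuit*
$$\sigma(\xi)=Q_0(P_1Q_1)\cdots(P_{M-1}Q_{M-1})Z(\xi)$$
or the mirror image of one. Lemma A.1 gives $\langle\sigma(\xi),\sigma(\xi')\rangle=\langle\xi,\xi'\rangle$. It also gives $\langle\sigma(\xi),\alpha\sigma(\xi')\rangle=0$, because the two patterns differ when $M\ge3$.

*Step 3: the circuits in $\ell_w$.* Every monomial of $\Omega_{i,j}$ uses each index $i+1,\dots,j$ exactly once. The monomial $\tau_{i,j}$ made of forward steps in increasing order has coefficient $1$. Its mirror image contributes $-\alpha\tau_{i,j}$.

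A product $\Omega_{i_1,j_1}\cdots\Omega_{i_k,j_k}$ therefore contains a forward circuit exactly when $i_1=0$, $j_k=M$ and $i_{s+1}=j_s$ for all $s<k$. In that case the circuit occurs once, with coefficient $1$. In $\ell_w$, these conditions force the successive words $u$ in (B.1) to be the proper prefixes of $w$. Hence the forward circuits contribute $\sigma(\xi_w)$. This remains true for $|w|>N$, when there are no circuits and $\xi_w=0$.

Reading the product from right to left gives the mirror circuits in the same way. We obtain $\ell_w=c_w+r_w$, where
$$c_w=\sigma(\xi_w)+(-1)^{|w|}\alpha\sigma(\xi_{\bar w}),$$
and $r_w$ collects the monomials with a bad run. Since $G$ commutes with $\alpha$,
$$\langle c_w,c_{w'}\rangle=\tfrac12\langle G\pi e_w,\pi e_{w'}\rangle+\tfrac12\langle G\alpha\pi e_w,\alpha\pi e_{w'}\rangle=\langle G\pi e_w,\pi e_{w'}\rangle.$$

*Step 4: the remainder.* Step 1 gives $\|r_w\|\le\delta C^{|w|}$. It remains to bound $\langle r_w,c_{w'}\rangle$.

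Consider a monomial with pattern $(0,1,\dots,M-1,0)$. Each of its steps straddles two consecutive runs. As $M\ge3$, the ordered pair of colours determines the index and direction of the step. The monomial thus consists of forward steps with increasing indices, beginning with $1$ and ending with $M$.

If it is not a circuit, some index $j$ with $1<j<M$ is missing. The runs of colours $j-1$ and $j$ are then single factors, so there are at least two bad runs. The reversed pattern is treated in the same way, and monomials with any other pattern are orthogonal to $c_{w'}$. Hence
$$|\langle r_w,c_{w'}\rangle|\le\delta^2C^{|w|+|w'|},$$
which proves (5.1). Multiplying by $g^wh^{w'}$, summing, and using (2.2) gives (5.2). ∎

### B.2. Density and the upper bound

*Proof of Theorem 5.2.* The conditions hold for log-PDE kernels and are preserved by uniform limits, so they are necessary. For sufficiency, note that finite linear combinations of the coordinates $g^w$ form a unital algebra, by the shuffle identity. By Stone–Weierstrass, this algebra is dense in $C(\mathcal X)$.

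For (ii), write $K(g,h)=\langle\phi(g),\phi(h)\rangle$, where $\phi$ is a continuous map into a Hilbert space. By normalisation,
$$K(g,h)-1=\langle\phi(g)-\phi(1),\phi(h)-\phi(1)\rangle. \tag{B.2}$$
The range of $\phi$ is compact, so $\phi$ is uniformly close to one of its finite-dimensional projections. Approximate each coordinate of this projection by a linear combination of the $g^w$. Subtracting the value at $1$ removes the constant terms. Then (B.2) shows that $K-1$ is uniformly close to $\langle G\pi g,\pi h\rangle$, for some $N\ge3$ and some positive semidefinite $G$.

Since $K$ is reversible, replacing $G$ by $(G+\alpha G\alpha)/2$ does not increase the error. Now apply (5.2) and Lemma 3.3(i) with $\delta\to0$.

For (i), approximate $K-1$ within $\varepsilon$ by a finite sum $\sum_ia_i(g)b_i(h)$, where the $a_i,b_i$ are linear combinations of coordinates. The function $K-1$ vanishes when either argument is $1$. Hence replacing $a_i,b_i$ by $a_i-a_i(1)$ and $b_i-b_i(1)$ leaves an error of at most $4\varepsilon$. After averaging as above, the approximant is $\langle A\pi g,\pi h\rangle$ with $A\alpha=\alpha A$.

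Levels $1$ to $N$ of $T(U\oplus U)$ contain two orthogonal $\alpha$-invariant copies of $H$. Let $G$ be
$$\begin{pmatrix}\|A\|\,\mathrm{Id}&A^\top\\A&\|A\|\,\mathrm{Id}\end{pmatrix}$$
on their sum, and zero on its orthogonal complement. This operator is positive semidefinite and commutes with $\alpha$. Proposition 5.1 gives $2m$ Lie polynomials $(\boldsymbol\ell,\boldsymbol\ell')$. By (5.1), $\kappa_{\boldsymbol\ell,\boldsymbol\ell'}(g,h)$ tends uniformly to $1+\langle A\pi g,\pi h\rangle$ as $\delta\to0$. ∎

*Proof of Theorem 5.3(i).* By Lemma 3.4 and (5.2), an error $O(\delta^2)$ is attained in degree $O(\delta^{-4-\eta'})$ for every $\eta'>0$. The error in degree $n$ is therefore $O(n^{-2/(4+\eta')})$. ∎

*Proof of Theorem 4.1.* Necessity is clear. For sufficiency, take $m=1$ and $\mathcal X=\{e^{ue_1}:|u|\le1\}$, which we identify with $[-1,1]$. Set $K(u,v)=f(|u|,|v|)$ if $uv\ge0$, and $K(u,v)=1$ otherwise. This function is continuous, normalised and reversible.

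If $f$ is positive semidefinite, so is $f-1$, as in (B.2). Then $K-1$ is a direct sum of two positive semidefinite kernels, so $K$ is positive semidefinite. Both parts now follow from Theorem 5.2. ∎

### B.3. Piecewise linear paths

*Proof of Lemma 4.2.* Choose a basis of $\mathcal L^n(V)$ consisting of brackets of letters $b=[\dots[a_1,a_2],\dots,a_k]$. For $t\in\mathbb R$, put $s=|t|^{1/k}$. Form the iterated group commutator of the segments with increments $\operatorname{sgn}(t)sa_1,sa_2,\dots,sa_k$. The identity
$$ghg^{-1}h^{-1}=1+[g-1,h-1]g^{-1}h^{-1}$$
shows by induction on $k$ that its signature is $1+tb+O(|t|^{1+1/k})$ in $\|\cdot\|_1$, as $t\to0$.

For $\ell=\sum_bt_bb$, let $\gamma(\ell)$ be the concatenation of these paths in a fixed order. Its signature is continuous in $\ell$, and its length tends to zero with $\ell$. Moreover,
$$\|S(\gamma(\ell))-e^\ell\|_1=O(\|\ell\|^{1+1/n})\qquad(\ell\to0).$$
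For $\ell$ in a bounded set, both $S(\gamma(\ell/j))$ and $e^{\ell/j}$ have $\|\cdot\|_1$-norm $1+O(1/j)$. A telescoping sum bounds the difference of their $i$-th powers by $O(j^{-1/n})$ for all $i\le j$. ∎

*Proof of Corollary 4.3.* The solution of (1.1) is $\langle S(x)_{0,u},S(y)_{0,v}\rangle$ by [18], which gives necessity. Given $\ell,\ell'$, let $x^j$ and $y^j$ traverse $\gamma(\ell/j)$ and $\gamma(\ell'/j)$ once in each period. By Lemma 4.2, $S(x^j)_{0,u}\to e^{u\ell}$ and $S(y^j)_{0,v}\to e^{v\ell'}$ uniformly in $\|\cdot\|_1$. Hence the solutions converge uniformly to $f_{\ell,\ell'}$. Theorem 4.1 and a diagonal argument complete the proof. ∎

*Proof of Theorem 5.4.* Under (b), $\Gamma$ is the Gram matrix of the vectors $S(w(x))-1$. These are linearly independent, and the isometry $\alpha$ exchanges the vectors indexed by $w$ and $w^{-1}$. This gives (a).

Assume (a), and let $g_w=w(e^{e_1},\dots,e^{e_m})$ be the signature of the lattice path described by $w$. Distinct reduced lattice paths have distinct signatures [12]. The vectors $g_w-1$, $w\in\mathcal F$, are therefore linearly independent, and so are the $\pi g_w$ when $N$ is large. Let $(\chi_w)$ be the dual basis in the span of the $\pi g_w$. By uniqueness of the dual basis, $\alpha\chi_w=\chi_{w^{-1}}$.

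Let $\mathcal S$ be the vector space of symmetric matrices with the invariance in (a). Choose a closed ball $\mathcal B\subset\mathcal S$, with centre $\Gamma$ and radius $\rho>0$, that consists of positive definite matrices. For $\Gamma'\in\mathcal B$, the operator
$$G(\Gamma')=\sum_{w,w'}\Gamma'_{w,w'}\chi_w\chi_{w'}^\top$$
lies in a fixed set $\mathcal G_R$ and satisfies $K_{G(\Gamma')}(g_w,g_{w'})=1+\Gamma'_{w,w'}$.

Let $\boldsymbol\ell(\Gamma')$ be given by Proposition 5.1. Let $x_i(\Gamma')$ be the $j$-fold concatenation of $\gamma(\ell_i(\Gamma')/j)$. Define
$$\Psi(\Gamma')_{w,w'}=\kappa\big(w(x(\Gamma')),w'(x(\Gamma'))\big)-1.$$
The map $\Psi:\mathcal B\to\mathcal S$ is continuous. By Lemma 4.2,
$$S(w(x(\Gamma')))\to w(e^{\ell_1},\dots,e^{\ell_m})=\Phi_{\boldsymbol\ell(\Gamma')}(g_w)$$
in $\|\cdot\|_1$, uniformly on $\mathcal B$, as $j\to\infty$. Choosing first $\delta$ small in (5.2) and then $j$ large, we obtain $\|\Psi(\Gamma')-\Gamma'\|\le\rho$ on $\mathcal B$.

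The map $\Gamma'\mapsto\Gamma+\Gamma'-\Psi(\Gamma')$ then sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(\Gamma')=\Gamma$. Since $\Gamma$ is positive definite, the corresponding signatures differ from each other and from $1$. ∎

## Appendix C. Proof of the lower bound

We need an analogue of (3.1) for exponentials, which have infinitely many levels.

**Lemma C.1.** *Let $n\ge2$ and $\ell\in\mathcal L^n(V)$. If $\|e^{u\ell}\|\le2$ for all $u\in[-1,1]$, then*
$$\|e^\ell\|_1\le2+C\sqrt n\,\log n\;\|e^\ell-1\|,$$
*where $C$ is an absolute constant.*

*Proof.* Fix $k\ge1$ and let $D=nk$. We work in the complexified tensor algebra truncated at level $D$, with the norm $\|\cdot\|_1$. This truncation does not change $\ell^k$, and it makes $\ell^{D+1}=0$.

Put $A=2\sqrt{D+1}$ and $L=1+\log A$. By Cauchy–Schwarz, $\|e^{u\ell}\|_1\le A$ for $|u|\le1$. Hence $\|e^{u\ell}\|_1\le A^{|u|+1}$ for all real $u$. For $\operatorname{Re}\lambda=\pm L$, it follows that
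$$(\lambda-\ell)^{-1}=\pm\int_0^\infty e^{\mp\lambda u}e^{\pm u\ell}\,du,\qquad \|(\lambda-\ell)^{-1}\|_1\le A.$$

On the strip $|\operatorname{Re}\lambda|\le L$, the function $\tau(\lambda)=\tan(\pi\lambda/(4L))$ has modulus at most $1$. Truncating the arctangent series, set
$$\vartheta(\lambda)=\frac{4L}{\pi}\sum_{2j+1\le D}\frac{(-1)^j}{2j+1}\tau(\lambda)^{2j+1}.$$
Then $\vartheta(\lambda)=\lambda+O(\lambda^{D+1})$ near $0$, and $|\vartheta|\le\theta:=2L(1+\log D)$ on the strip. The function
$$F(\lambda)=\vartheta(\lambda)^k\Big(\frac{2L-\vartheta(\lambda)}{2L-\lambda}\Big)^2$$
is holomorphic near the strip and equals $\lambda^k+O(\lambda^{D+1})$ near $0$. On the strip it satisfies
$$|F(\lambda)|\le\frac{4\theta^{k+2}}{L^2+|\operatorname{Im}\lambda|^2}.$$

Since $(\lambda-\ell)^{-1}=\sum_{j=0}^D\ell^j\lambda^{-j-1}$, the residue theorem on the boundary of the strip gives
$$\ell^k=\frac1{2\pi i}\int F(\lambda)(\lambda-\ell)^{-1}d\lambda,\qquad\text{so}\qquad \|\ell^k\|_1\le4A\theta^{k+2}.$$
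Now $\theta\le C\log^2(nk)$ and $k!\ge(k/e)^k$. Therefore
$$\frac{\|\ell^k\|_1}{k!}\le C\sqrt{nk}\,\log^4(nk)\Big(\frac{C\log^2(nk)}{k}\Big)^k\le2^{-k}$$
for all $k\ge J:=\lceil C'\log^2n\rceil$, where $C'$ is a sufficiently large absolute constant.

We return to the full tensor algebra. The levels of $e^\ell$ above $nJ$ come only from powers $k>J$, so their total $\|\cdot\|_1$-norm is at most $1$. Levels $1$ to $nJ$ contribute at most $\sqrt{nJ}\,\|e^\ell-1\|$, and level zero contributes $1$. ∎

*Proof of Theorem 5.3(ii).* Let $\varepsilon$ be the supremum in the statement. We may assume $\varepsilon\le1/2$. We have $\kappa_{\boldsymbol\ell}(g,g)-1=\|\Phi_{\boldsymbol\ell}(g)-1\|^2$. Taking $g=e^{ue_1}$ with $|u|\le1$, then $g=e^{e_2}$, and then $g=e^{e_1}e^{e_2}$, we obtain
$$\|e^{u\ell_1}-1\|^2\le\varepsilon,\qquad \|e^{\ell_2}-1\|^2\le\varepsilon,\qquad \|e^{\ell_1}e^{\ell_2}-1\|^2\ge\tfrac12.$$
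In particular, Lemma C.1 applies to $\ell_1$. Together with (2.1), it gives
$$\frac1{\sqrt2}\le\|e^{\ell_1}-1\|+\|e^{\ell_1}\|_1\|e^{\ell_2}-1\|\le3\sqrt\varepsilon+C\varepsilon\sqrt n\,\log n.$$
One of the last two terms is at least $2^{-3/2}$. In either case $\varepsilon\ge c/(\sqrt n\log n)$. ∎
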